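# Optimal non-monotonic feature selection for Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how to choose $m$ out of $d$ features so as to minimize a regularized convex loss, such as the margin criterion of a support vector machine. For independent Gaussian features with an arbitrary known covariance across examples, we give a polynomial-time algorithm that respects the budget and comes within $O(\log\log(d/m)/\log(d/m))$ of exhaustive search. The bound holds for every sample size and involves no rank or condition number. We then determine exactly which values a monotonic method, that is, a single ranking of the features, can reach at several budgets in a random effects model. For every convex Lipschitz loss, no ranking is asymptotically optimal at two distinct nontrivial budgets, whatever its computational cost. Thus an efficient non-monotonic method outperforms all monotonic methods on typical data from this model.

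*Keywords:* Feature selection; Budget constraint; Non-monotonic; Gaussian measure; Successive refinement

## 1. Introduction

A predictor with limited memory, time or measurement effort can use only a few of the available features. Let $x_i\in\mathbb R^N$ hold the values of the $i$th feature on $N$ training examples, and let $X$ have columns $x_1,\dots,x_d$. For a budget $m$ and a convex loss $f$, the selection problem is

$$\omega_m^*=\min_{|S|\le m}\omega(S),\qquad \omega(S)=\min_{\operatorname{supp}w\subseteq S}\ \|w\|^2+f(Xw).\tag{1}$$

The main case, for labels $y_1,\dots,y_N$, is

$$f(u)=\inf_b\frac1N\sum_{j=1}^N\ell(y_j,u_j+b).\tag{2}$$

By Lagrange duality, the losses

$$\ell(y,u)=\max_{0\le\alpha\le c}\big[2\alpha(1-yu)-\tau_0\alpha^2\big],\qquad \ell(y,u)=2c\,(|y-u|-\varepsilon_0)_+\tag{3}$$

give the classification and regression criteria of Yang, Xu, Lyu, and King (2015), with their $C=c/N$ and $\tau=N\tau_0$.

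Many popular methods, including forward selection and recursive elimination (Guyon et al., 2002), order the features once and cut the list at the budget. Xu et al. (2009) and Yang et al. (2015) identified this as a weakness.

**Definition 1** (Yang et al., 2015). A selection method is *monotonic* if its outputs satisfy $S_m\subseteq S_{m'}$ whenever $m\le m'$. Equivalently, they are the prefixes of one ranking.

Those authors proposed budget-dependent scores, obtained from a multiple kernel relaxation of (1). Their work leaves two questions open. The first is whether an efficient method can actually match exhaustive search: their guarantee depends on the relaxed solution and is not shown to approach optimality. The second is whether giving up monotonicity is necessary on typical data, or only on designed examples.

Worst-case theory does not settle these questions. Sparse approximation is NP-hard (Natarajan, 1995). Guarantees for convex relaxations depend on the rank, the spectrum or a planted solution (Pilanci et al., 2015; Xie & Deng, 2020; Askari et al., 2021; Yi & Li, 2026). General algorithms enlarge the budget by a condition number (Axiotis & Sviridenko, 2021), and this is conditionally unavoidable (Lin et al., 2026). Lower bounds for nested subsets use specially constructed instances (Cover & Van Campenhout, 1977; Hu et al., 2016; Bienkowski et al., 2026).

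In this paper, we answer both questions for Gaussian features.

- We give a polynomial-time **non-monotonic** algorithm whose excess over $\omega_m^*$ vanishes as $d/m\to\infty$, uniformly in the sample size, the budget and the covariance (Theorem 2). It rests on a dimension-free fact: a convex set of Gaussian measure $e^{-am}$ is hit by a unit-norm combination of $m$ out of $O(m\,a\,e^a)$ Gaussian vectors (Theorem 1).
- We compute the exact limiting performance region of all rankings (Theorem 3).
- We prove that the **price of monotonicity** is positive for every convex Lipschitz loss and every pair of nontrivial budgets (Theorem 4).

The closest algorithm is the encoder of Venkataramanan, Sarkar, and Tatikonda (2014). It selects Gaussian columns sequentially and has an error of the same order as ours, but it is specific to squared error and identity covariance. For perceptrons with variable selection, Xu, Ohzeki, and Kabashima (2025) give a non-rigorous replica analysis with $d/m$ fixed. Montanari and Zhou (2024) steer dense projections of Gaussian data by stochastic control. Our idea of tracking the conditional probability of a target set comes from Föllmer (1985). Theorem 3 is an analogue of the successive refinement regions of Equitz and Cover (1991) and Rimoldi (1994).

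Section 2 presents the algorithm and its guarantee. Section 3 treats monotonic methods for classification and regression, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Non-monotonic feature selection via Gaussian measure

In this section, we first show how to reach a prescribed convex set with few features. We then apply this to the sublevel sets of (1).

Write $\gamma$ for the standard Gaussian measure in any dimension and $\mathrm{KL}$ for relative entropy. We repeatedly use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. In particular, $\gamma(tA+(1-t)A')\ge\gamma(A)^t\gamma(A')^{1-t}$ for convex $A,A'$ and $0\le t\le1$.

Let $g_1,\dots,g_d$ be independent standard Gaussian vectors in $\mathbb R^n$, forming the columns of $G$. For a set $D$ and $0\le t<1$, put

$$D[t,g]=\{z:\ tg+\sqrt{1-t^2}\,z\in D\}.$$

We score a feature $g$ with weight $t$ by $\gamma(D[t,g])$. This is the probability that a random completion reaches $D$.

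Scores are compared by a routine $\mathrm{Test}(D,\kappa)$. It must answer yes if $\gamma(D)\ge2\kappa$, and no if $\gamma(D)<\kappa$. For a convex set with a separation oracle, it can be implemented with error probability $\delta$ in time polynomial in $n$, $\log(1/\kappa)$ and $\log(1/\delta)$; see Appendix A. Running times count real arithmetic operations and oracle calls.

Given $a\ge1$ and $m$, set $\Delta=1/(2am+n)$ and

$$\mathcal T=\Big\{\sqrt{1-e^{-j\Delta}}:\ j=0,1,\dots,\big\lceil(4am+\log(16n))/\Delta\big\rceil\Big\},\qquad p=\frac{e^{-a-3}}{2(a+4)}.$$

**Algorithm 1.** Reaching a convex set under a budget

*Input:* $G$, a closed convex set $A$, the budget $m$, and $a\ge1$.

- Set $D=A$, $k=m$, $\lambda=1$ and $w=0$.
- For $i=1,\dots,d$:
  - If $g_i\in D$, accept $i$, set $w_i=\lambda$, and return $w$.
  - Otherwise, if $k\ge2$ and $\mathrm{Test}(D[t,g_i],e^{-a(k-1)})$ says yes for some $t\in\mathcal T$, accept $i$. Set $w_i=\lambda t$, and replace $(D,k,\lambda)$ by $(D[t,g_i],\,k-1,\,\lambda\sqrt{1-t^2})$.
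- If the loop ends, report failure.

The key step is that one fresh feature can multiply the measure of any small convex target by $e^a$, with probability nearly $e^{-a}$. By Markov's inequality, this probability cannot exceed $e^{-a}$ for any fixed weight.

**Lemma 1.** *Let $D\subseteq\mathbb R^n$ be closed and convex, with $\gamma(D)=e^{-H}$ and $a+3<H\le am$. Then some $t\in\mathcal T$ satisfies*

$$\gamma\{g:\ \gamma(D[t,g])\ge e^{a+1}\gamma(D)\}\ge p.$$

Appendix A contains the proof.

**Theorem 1.** *Let $A\subseteq\mathbb R^n$ be closed and convex, with $\gamma(A)\ge e^{-am}$. With probability at least $1-\delta-e^{m-dp/2}$, Algorithm 1 returns a vector $w$ such that*

$$\|w\|=1,\qquad|\operatorname{supp}w|\le m,\qquad Gw\in A.$$

*Given a separation oracle for $A$, its running time is polynomial in $n,d,a,m$ and $\log(1/\delta)$.*

**Proof.** Run each test with error probability $\delta/(d|\mathcal T|)$. Except with probability $\delta$, the run agrees with one in which wrong answers are corrected, so we analyze the corrected run. Every update preserves

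$$A=Gw+\lambda D,\qquad\|w\|^2+\lambda^2=1,\qquad|\operatorname{supp}w|\le m-k,\qquad\gamma(D)\ge e^{-ak}.$$

Hence a returned vector has the stated properties.

Condition on the past before step $i$. If $\gamma(D)\ge e^{-a-3}$, then $g_i\in D$ with probability at least $p$. Otherwise $k\ge2$, and by Lemma 1, with probability at least $p$ some $t\in\mathcal T$ has $\gamma(D[t,g_i])\ge2e^{-a(k-1)}$. In either case $i$ is accepted with conditional probability at least $p$.

The algorithm returns by its $m$th acceptance. So it fails with probability at most

$$\Pr(\mathrm{Bin}(d,p)<m)\le e^m\,\mathbb Ee^{-\mathrm{Bin}(d,p)}\le e^{m-dp/2}.\qquad\blacksquare$$

We now return to (1), regarding the labels, and hence $f$, as fixed.

**Assumption A.** The features $x_i$ are independent with law $\mathcal N(0,\Sigma)$, where $\Sigma\ne0$ is known. The loss $f\ge0$ is convex, is given by a value and subgradient oracle, and satisfies

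$$f(0)\le\Lambda^2,\qquad|f(u)-f(u')|\le\Lambda\|u-u'\|/\sqrt{\operatorname{tr}\Sigma}.$$

The covariance may depend on the labels. It may also be a kernel matrix, in which case the features are random nonlinear functions of the inputs. For the classification loss in (3) and $\operatorname{tr}\Sigma\le N$, one can take $\Lambda=\max(1,2c)$.

Write $\Sigma=BB^\top$, where $B$ has full column rank $n$, and define $g_i$ by $x_i=Bg_i$. Put

$$F(z)=\Lambda^{-2}f(\Lambda Bz),\qquad A(r,v)=\{z:\ r^2+F(rz)\le v\},$$

$$W(H)=\inf\{v:\ \gamma(A(r,v))\ge e^{-H}\text{ for some }r\ge0\}.$$

After rescaling $w$, we have $\omega(S)=\Lambda^2\min_{\operatorname{supp}w\subseteq S}\{\|w\|^2+F(Gw)\}$.

**Algorithm 2.** Non-monotonic feature selection

*Input:* $X$, $\Sigma$, $f$, $\Lambda$ and the budget $m$.

- Set $L=\log(d/m)$, $a=L-3\log L$ and $\delta=L^{-m}$.
- Run Algorithm 1 on $A(r,v)$ for every multiple $r\in[0,1]$ of $1/(mL^3)$ and every multiple $v\in[0,2]$ of $1/L$.
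- Return the support $\widehat S$ found by a successful run with the smallest $v$.

The next theorem compares $\widehat S$ with the global optimum.

**Theorem 2.** *There is an absolute constant $L_0$ such that the following holds under Assumption A, for all $N,m,d$ with $L=\log(d/m)\ge L_0$. Algorithm 2 runs in time polynomial in $N$ and $d$, and $|\widehat S|\le m$. With probability at least $1-4L^{-m}$,*

$$W(mL)-\frac{20\log L}{L}\ \le\ \frac{\omega_m^*}{\Lambda^2}\ \le\ \frac{\omega(\widehat S)}{\Lambda^2}\ \le\ W(mL)+\frac{20\log L}{L}.$$

*On this event, $\omega(\widehat S)\le\omega_m^*+40\Lambda^2(\log L)/L$.*

Appendix B contains the proof.

**Remark.** The budget determines the target set, and the target set determines every score. Even the first accepted feature can therefore change with $m$. The next section shows that such dependence on the budget is necessary.

## 3. The price of monotonicity for classification and regression

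In this section, we determine what rankings can achieve in a random effects model. The labels $y_j$ are independent with a compactly supported law $\pi$ on $\mathbb R$, and

$$x_i=\frac{s}{\sqrt N}\,\mu_i\,y+\xi_i.\tag{4}$$

Here $s\ge0$ is fixed. The vectors $(\mu_i,\xi_i)\in\mathbb R^{1+N}$ are independent standard Gaussians, independent of $y$. When $s>0$, every feature carries a weak signal about the label.

The loss is (2), where $\ell\ge0$ is continuous, and is convex and uniformly Lipschitz in its second argument. We assume that $\int\ell(y,b)\,\pi(dy)\to\infty$ as $|b|\to\infty$. Both losses in (3) qualify, provided that both classes occur in the classification case. Given $y$, Assumption A holds with $\Sigma=I+s^2yy^\top/N$ and a constant $\Lambda$.

Fix $K$ and consider budgets $m_1<\dots<m_K$. We let $N\to\infty$ with

$$m_1\to\infty,\qquad L=\log(d/m_K)\to\infty,\qquad m_kL/N\to\rho_k,\qquad0<\rho_1<\dots<\rho_K.\tag{5}$$

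A *configuration* consists of a vector $\theta\in\mathbb R^K$ and a law $P$ of $(Y,Z_1,\dots,Z_K)$ with $Y\sim\pi$. Its cost and value at level $k$ are

$$I_k=\frac12\sum_{l\le k}\theta_l^2+\mathrm{KL}\big(\mathrm{law}(Y,Z_1,\dots,Z_k)\,\|\,\pi\otimes\gamma\big),$$

$$V_k=\min_{r\in\mathbb R^k,\,b\in\mathbb R}\ \|r\|^2+\mathbb E\,\ell\Big(Y,\ \sum_{l\le k}r_l(s\theta_lY+Z_l)+b\Big).$$

Define

$$\mathcal R(\rho_1,\dots,\rho_K)=\{v\in\mathbb R^K:\ \text{some configuration has }I_k\le\rho_k\text{ and }V_k\le v_k\text{ for all }k\}.$$

We say that a ranking *achieves* $v$ if, for every $k$, the set $S_k$ of its first $m_k$ features has $\omega(S_k)\le v_k$.

**Theorem 3.** *The set of pairs $(\rho,v)$ with $v\in\mathcal R(\rho)$ is closed. Under (4) and (5):*

1. *If $v\in\mathcal R(\rho)$, then for every $\varepsilon>0$, some ranking achieves $v+\varepsilon\mathbf 1$ with probability tending to one.*
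2. *If $v\notin\mathcal R(\rho)$, then for some $\varepsilon>0$, the probability that any ranking achieves $v+\varepsilon\mathbf 1$ tends to zero.*

Appendix C contains the proof. For $K=1$, the region is a half-line, which we write as $[\Omega(\rho),\infty)$. In particular, $\Omega(0)=\min_b\mathbb E\,\ell(Y,b)$ is the value obtained without features.

**Corollary 1.** *In probability, $\omega^*_{m_k}\to\Omega(\rho_k)$, and the output of Algorithm 2 at budget $m_k$ has the same limiting value. Moreover,*

$$\min_{\text{rankings}}\ \max_k\ \big[\omega(S_k)-\omega^*_{m_k}\big]\ \longrightarrow\ \Pi:=\min\{t:\ (\Omega(\rho_k)+t)_{k\le K}\in\mathcal R(\rho)\}.$$

**Proof.** The first statement follows from Theorem 3 with $K=1$ and from Theorem 2. For the second, apply Theorem 3 to $(\Omega(\rho_k)+t)_{k\le K}$, with $t=\Pi$ and with $t<\Pi$. ∎

Thus $\Pi$ is the exact price of monotonicity. The following theorem shows that it vanishes only for a trivial reason.

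**Theorem 4.** *Let $K=2$. Then $\Pi>0$ if and only if $\Omega(\rho_1)<\Omega(0)$. In that case there is $\delta>0$ such that, with probability tending to one, all pairs of sets with*

$$|S_k|\le m_k,\qquad\omega(S_k)\le\omega^*_{m_k}+\delta\qquad(k=1,2)$$

*satisfy $|S_1\setminus S_2|\ge\delta m_2$.*

Appendix D contains the proof. To remain near-optimal as the budget grows, a method must therefore discard a positive fraction of the features it had selected.

**Remark.** Let $b_0$ attain $\Omega(0)$. Suppose that $\ell'(Y)=\partial_u\ell(Y,b_0)$ exists almost surely and is not almost surely zero. Then $\Omega(\rho)<\Omega(0)$ for every $\rho>0$. Indeed, take $\theta=0$ and $Z\mid Y\sim\mathcal N(-t\ell'(Y),1)$ with $t>0$ small. The objective at $b_0$ then has derivative $-t\,\mathbb E\,\ell'(Y)^2<0$ at $r=0$. In particular, $\Pi>0$ for the support vector machine with balanced classes, for all $c>0$, $\tau_0\ge0$, $s\ge0$ and $0<\rho_1<\rho_2$.

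## 4. Conclusion

For Gaussian features, budget constrained selection can be solved to vanishing error in polynomial time. In the random effects model, no monotonic method can do this at two nontrivial budgets, and Theorem 3 gives its exact loss.

The results concern the selection criterion (1), and they require Gaussian features and a known covariance. The algorithm uses volume estimation and its error decreases slowly with $d/m$, so we make no claim about its practical performance. Non-Gaussian features and the exact optimum at a fixed ratio $d/m$ are not covered.

## Appendix A. Proof of Lemma 1 and implementation of the test

**Proof of Lemma 1.** Write $\sigma=\sqrt{1-t^2}$ and $h_t(g)=\gamma(D[t,g])/\gamma(D)$. This function is log-concave by Prékopa's theorem.

Let $Z$ have law $\gamma$ conditioned on $D$, and let $Z_t=tZ+\sigma\xi$ with an independent $\xi\sim\gamma$. A pair of standard Gaussian vectors with correlation $t$ is exchangeable, so $Z_t$ has law $\nu_t=h_t\gamma$. Put $J(t)=\mathrm{KL}(\nu_t\|\gamma)$, so that $J(0)=0$.

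*Step 1: $J$ increases by at most one between consecutive points of $\mathcal T$.* Averaging the relative entropy of $\mathcal N(tZ,\sigma^2I)$ over $Z$ gives

$$J(t)=\tfrac12t^2(\mathbb E\|Z\|^2-n)-\tfrac n2\log\sigma^2-\mathsf I(Z;Z_t),$$

where $\mathsf I$ is mutual information. By data processing, $\mathsf I(Z;Z_t)$ is nondecreasing in $t$. Also $\mathbb Ee^{\|Z\|^2/4}\le e^H2^{n/2}$, so Jensen's inequality gives $\mathbb E\|Z\|^2\le4H+2n$. Between consecutive grid points, $-\log\sigma^2$ increases by $\Delta$, and $t^2$ increases by at most $\Delta$. Hence $J$ increases by at most $\Delta(2H+n)\le1$.

*Step 2: $J(t)\ge H-1$ at the last grid point.* Two standard Gaussian vectors with correlation $t$ can be written as $\alpha U+\beta V$ and $\alpha U-\beta V$. Here $U,V$ are independent standard Gaussians, $\alpha^2=(1+t)/2$ and $\beta^2=(1-t)/2$.

Fix $V$, and consider the values of $U$ for which the first vector lies in $D$ and the second does not. By convexity, they meet each line parallel to $V$ in an interval of length at most $2\beta\|V\|/\alpha$. Their probability is therefore at most $2\beta\|V\|/(\alpha\sqrt{2\pi})\le\sigma\|V\|$. Averaging over $V$ gives

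$$\nu_t(D^c)\le\sigma\sqrt n\,e^H.$$

At the last grid point $\sigma\sqrt n\le e^{-2H}/4$, so $\nu_t(D^c)\le e^{-H}/4$. Data processing applied to the indicator of $D$ now gives

$$J(t)\ge\nu_t(D)H-\log2\ge H-1>a+2.$$

By Steps 1 and 2, some $t\in\mathcal T$ has $J(t)\in[a+2,a+3]$. Fix this $t$.

*Step 3: from entropy to probability.* Let $T(u)=\gamma\{h_t\ge e^u\}$ and $\varphi(u)=e^uT(u)$ for $u\in\mathbb R$. The set $\{(g,u):\log h_t(g)\ge u\}$ is convex, so $T$ and $\varphi$ are log-concave. Fubini's theorem gives

$$\int\varphi(u)\,du=\int h_t\,d\gamma=1,\qquad\bar u:=\int u\varphi(u)\,du=\int(h_t\log h_t-h_t)\,d\gamma=J(t)-1.$$

Thus $\varphi$ is a probability density with mean $\bar u\in[a+1,a+2]$. Since $\varphi(u)\le e^u$, we have $\int|u|\varphi\le\bar u+2\le a+4$.

Apply Jensen's inequality, and then the nonnegativity of relative entropy with respect to the Laplace density of scale $a+4$. This gives

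$$\log\varphi(\bar u)\ge\int\varphi\log\varphi\ge-\log\big(2(a+4)\big)-1.$$

Consequently $T(a+1)\ge T(\bar u)=e^{-\bar u}\varphi(\bar u)\ge p$. ∎

**Implementation of the test.** Consider a convex set in a known ball, given by a separation oracle, and a tolerance $\eta>0$. The ellipsoid method either certifies that its volume is at most $\eta$, or places it between two concentric homothetic ellipsoids of ratio polynomial in $n$. Its running time is polynomial in $n$, $\log(1/\eta)$ and the logarithm of the radius (Grötschel et al., 1988). In the second case, the volume can be approximated within any fixed factor greater than one in randomized polynomial time (Dyer et al., 1991).

Now use

$$\gamma(D)=(2\pi)^{-n/2}\int_0^\infty e^{-u}\operatorname{vol}\big(D\cap\{\|z\|^2\le2u\}\big)\,du.$$

The volume is nondecreasing in $u$ and vanishes at zero, so the Riemann sum of mesh $1/10$ is accurate within a factor $e^{1/10}$. Truncating the sum at $u=O(n+\log(1/\kappa))$ loses at most $\kappa/100$. Estimating the remaining volumes within a factor $1.01$, with $\eta=\kappa/100$, distinguishes $\gamma(D)\ge2\kappa$ from $\gamma(D)<\kappa$.

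## Appendix B. Proof of Theorem 2

**Proof.** Normalize $\Lambda=1$ and take $L_0$ large. The seminorm $|z|_B=\|Bz\|/\sqrt{\operatorname{tr}\Sigma}$ satisfies $|F(z)-F(z')|\le|z-z'|_B$. Under $\gamma$, the variable $|z|_B^2$ is a convex combination of $\chi^2_1$ variables. Hence

$$\mathbb E|z|_B^2=1,\qquad\mathbb Ee^{|z|_B^2/4}\le\sqrt2.\tag{6}$$

Since $A(0,1)=\mathbb R^n$, the definition of $W$ may be restricted to $v\le1$, and hence to $r\le1$.

*Step 1: stability of $W$.* The set $A_0=\{|z|_B\le2\}$ has measure at least $3/4>e^{-1}$, and it lies in $A(r,4)$ for $r\le1$. By convexity,

$$tA(r,v)+(1-t)A_0\subseteq A(r,v+4(1-t)).$$

Log-concavity of $\gamma$, with $t=(H'-1)/(H-1)$, gives

$$W(H')\le W(H)+4\,\frac{H-H'}{H-1}\qquad(1<H'<H).\tag{7}$$

*Step 2: the upper bound.* Choose $(r,v)$ with $v\le\min\{1,W(am)+1/L\}$ and $\gamma(A(r,v))\ge e^{-am}$.

If $r\ge1/(mL^2)$, round it down to a grid value $r'$. Then $r'/r\ge1-1/L$, and convexity gives $F(r'z)\le F(rz)+1/L$. So $A(r,v)\subseteq A(r',v+1/L)$.

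If $r<1/(mL^2)$, then (6) shows that $A(r,v)$ contains a point with $|z|_B^2\le4(am+1)\le4mL$. Hence $F(0)\le v+1/L$, and $A(0,v+1/L)=\mathbb R^n$.

In either case, a deterministic grid pair $(r',v')$ has $v'\le W(am)+3/L$ and $\gamma(A(r',v'))\ge e^{-am}$. Our choice of $a$ gives

$$dp/2\ge mL^2/81.\tag{8}$$

By Theorem 1, the run for this pair succeeds with probability at least $1-2L^{-m}$. Any successful run for a pair $(r,v)$ gives a vector $rw$ with objective at most $v$. By (7),

$$\omega(\widehat S)\le W(am)+3/L\le W(mL)+20(\log L)/L.$$

*Step 3: the lower bound.* We use the Gaussian shift argument from the proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Put $H=m(L+4\log L)$. Independently of $G$, draw a uniform $m$-subset $S$ and a vector $u\sim\mathcal N(0,I/m)$ supported on it. Let

$$\mathcal E=\{\|u\|^2+F(Gu)<W(H)\}.$$

Given $u$, the vector $Gu/\|u\|$ has law $\gamma$. The definition of $W$ therefore gives $\Pr(\mathcal E)\le e^{-H}$. By Markov's inequality, except with probability $L^{-m}$,

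$$\Pr(\mathcal E\mid G)<e^{-mL}L^{-3m}.\tag{9}$$

By (6) and $\binom dm\le e^{m(L+1)}$, except with probability $e^{-mL}$, every $m$-subset satisfies $\sum_{i\in S}|g_i|_B^2\le16mL$.

Fix $G$ with both properties. Let $(S^*,w^*)$ be optimal with $|S^*|=m$, and note that $\|w^*\|\le1$. Define the symmetric set

$$E=\{e\in\mathbb R^{S^*}:\ \|e\|\le1/L,\ |Ge|_B\le1/L\}.$$

On $w^*+E$, the objective is at most $\omega_m^*+4/L$.

Condition on $S=S^*$ and put $\eta=1/(8L^{3/2})$. Markov's inequality gives $\Pr(\eta u\notin E)\le\eta^2L^2(1+16L)\le1/2$. Using the symmetry of $E$, and then comparing Gaussian densities, we obtain

$$\Pr(u\in w^*+E)\ge e^{-m/2}\Pr(u\in E)\ge e^{-m/2}\eta^m\Pr(\eta u\in E)\ge\tfrac12e^{-m/2}\eta^m.$$

If $\omega_m^*+4/L<W(H)$, it follows that

$$\Pr(\mathcal E\mid G)\ge\tfrac12e^{-m(L+3/2)}\eta^m\ge e^{-mL}L^{-3m},$$

which contradicts (9). Hence, by (7),

$$\omega_m^*\ge W(H)-4/L\ge W(mL)-20(\log L)/L.$$

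The exceptional probabilities sum to at most $4L^{-m}$. The grid has polynomial size, so the running time follows from Theorem 1. ∎

## Appendix C. Proof of Theorem 3

We use standard properties of relative entropy (Dupuis & Ellis, 1997). It is convex and weakly lower semicontinuous, has compact sublevel sets, and obeys the chain rule. It also satisfies the Donsker–Varadhan formula

$$\mathrm{KL}(P\|Q)=\sup_\phi\Big\{\int\phi\,dP-\log\int e^\phi\,dQ\Big\}.\tag{10}$$

In Euclidean space, $\phi$ may be restricted to a fixed countable family of bounded Lipschitz functions.

**Proof.** In this appendix, $G$ has columns $(\mu_i,\xi_i)$, with rows indexed by $0,\dots,N$. If $\zeta=Gw$, then $(Xw)_j=s\zeta_0y_j/\sqrt N+\zeta_j$.

*Closedness.* Configurations with $I_K$ at most a given constant form a compact set. By (10), applied to truncations of $\|z\|^2/4$, their second moments are bounded. The objective in $V_k$ has an integrand of linear growth, so it is jointly continuous in $(\theta,P,r,b)$ on this set. A bound on the objective bounds $r$, and then bounds $b$ by the growth assumption on $\ell$. Passing to convergent subsequences proves closedness.

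*Part 1.* Take a configuration witnessing $v\in\mathcal R(\rho)$, with minimizers $r^k\in\mathbb R^k$ and $b_k$. Replace it by $(t\theta,\ tP+(1-t)\pi\otimes\gamma)$, with $t<1$ close to one. Then $I_k<\rho_k$, and the objective at $(r^k,b_k)$ is at most $v_k+\varepsilon/2$. Choose $\kappa>0$ with $I_k+k\kappa<\rho_k$ for all $k$. Put $I_0=0$ and

$$H_k=N(I_k-I_{k-1}+\kappa).$$

Given $y$, let $D_K$ be the closed convex set of $(\zeta^1,\dots,\zeta^K)\in(\mathbb R^{1+N})^K$ such that, for all $k$,

$$\|r^k\|^2+\frac1N\sum_j\ell\Big(y_j,\ \sum_{l\le k}r^k_l\big(s\zeta^l_0y_j/\sqrt N+\zeta^l_j\big)+b_k\Big)\le v_k+\varepsilon.$$

Recursively, let $D_{k-1}$ consist of the tuples $(\zeta^1,\dots,\zeta^{k-1})$ over which the section of $D_k$ has Gaussian measure at least $e^{-H_k}$. These sets are convex by Prékopa's theorem and closed by Fatou's lemma. The last one, $D_0$, is a condition on $y$ alone.

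We claim that this condition holds with probability tending to one. Define an auxiliary law $Q$ under which the rows $(y_j,\zeta^1_j,\dots,\zeta^K_j)$ are independent with law $P$, and independently $\zeta_0^l\sim\mathcal N(\sqrt N\theta_l,1)$. The law of large numbers gives $Q(D_K)\to1$.

Let $R_k$ be the conditional density of $\zeta^k$ with respect to $\gamma$, given $y,\zeta^1,\dots,\zeta^{k-1}$. The chain rule and the law of large numbers give $N^{-1}\log R_k\to I_k-I_{k-1}$ in $Q$-probability.

Suppose that $Q(D_k)\to1$. Then, with probability tending to one, the event

$$\{(\zeta^1,\dots,\zeta^k)\in D_k,\ R_k\le e^{H_k}/2\}$$

has conditional probability at least $1/2$. This forces the section to have Gaussian measure at least $e^{-H_k}$, so $Q(D_{k-1})\to1$. Downward induction proves the claim, because $y$ has its true law under $Q$.

Now split the features into $K$ groups of size $\lfloor d/K\rfloor$, and put $a=L-3\log L$. For $k=1,\dots,K$ in turn, apply Theorem 1 with exact tests to group $k$. The budget is $\lceil H_k/a\rceil$, and the target is the section of $D_k$ over the vectors already constructed. This target is independent of group $k$. By (5), for large $N$,

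$$\sum_{l\le k}\lceil H_l/a\rceil\le N(I_k+k\kappa)/a+k\le m_k.$$

By (8) with $m=m_K$, all stages succeed with probability tending to one.

We obtain unit vectors $u_1,\dots,u_K$ with disjoint supports and $(Gu_1,\dots,Gu_K)\in D_K$. Rank these supports first, in order. The vector $\sum_{l\le k}r^k_lu_l$ has norm $\|r^k\|$ and is supported on the first $m_k$ features. Hence $\omega(S_k)\le v_k+\varepsilon$.

*Part 2.* By closedness, choose $\varepsilon>0$ with $v+\varepsilon\mathbf 1\notin\mathcal R(\rho)$. Place the instances for all $N$ on one probability space.

An $(N+1)\times m$ standard Gaussian matrix has norm greater than $\sqrt{N+1}+\sqrt m+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). A union bound and the Borel–Cantelli lemma give a constant $C_0$ such that, almost surely for large $N$,

$$\|Gu\|\le C_0\sqrt N\|u\|\qquad\text{whenever }|\operatorname{supp}u|\le m_K.\tag{11}$$

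Call $(u_1,\dots,u_k)$ a *$k$-frame* if it is orthonormal and supported on a common set of $m_k$ features. For such a frame, put $\hat\theta_l=(Gu_l)_0/\sqrt N$. Let $\hat P$ be the empirical law of $(y_j,(Gu_1)_j,\dots,(Gu_k)_j)$ over $1\le j\le N$.

Fix $\vartheta\in\mathbb Q^k$, a rational $\kappa>0$, and $\phi$ from the family in (10). For a fixed frame, the exponential Markov inequality shows that

$$\vartheta\cdot\hat\theta-\frac{\|\vartheta\|^2}2+\int\phi\,d\hat P-\log\int e^\phi\,d(\pi\otimes\gamma)\le\rho_k+\kappa\tag{12}$$

fails with probability at most $e^{-N(\rho_k+\kappa)}$.

For fixed $\eta\in(0,1)$, the $k$-frames have an $\eta$-net, in the distance $\max_l\|u_l-u_l'\|$, of size at most

$$\binom d{m_k}(3/\eta)^{km_k}=e^{N\rho_k+o(N)}.$$

By (11), moving to the net changes the left side of (12) by $O(\eta)$. Apply the union bound on the net with $\kappa/2$, and take $\eta$ small. Then, almost surely, for every choice of $(k,\vartheta,\kappa,\phi)$, inequality (12) holds for all $k$-frames once $N$ is large. Also, the empirical law of the labels converges to $\pi$ almost surely.

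Suppose that the probability in Part 2 does not tend to zero. Then some outcome has all these properties and admits a ranking achieving $v+\varepsilon\mathbf 1$ for infinitely many $N$. Let $(w_k,b_k)$ attain $\omega(S_k)$.

By Gram–Schmidt, there are orthonormal $u_1,\dots,u_K$ with $\operatorname{supp}u_k\subseteq S_k$ and $w_k=\sum_{l\le k}r^k_lu_l$. If $w_k$ is already in the span of the earlier vectors, choose any admissible $u_k$. Since the sets are nested, $(u_1,\dots,u_k)$ is a $k$-frame for every $k$.

The vectors $r^k$ are bounded. By (11), so are $\hat\theta$ and the second moments of $\hat P$. The Lipschitz property then bounds $N^{-1}\sum_j\ell(y_j,b_k)$. As functions of the intercept, these averages are convex and converge pointwise to a function that tends to infinity in both directions. Hence the $b_k$ are bounded.

Pass to a subsequence on which all these objects converge. The limit is a configuration with $V_k\le v_k+\varepsilon$, by uniform integrability. It has $I_k\le\rho_k$, by (10) and (12). This contradicts the choice of $\varepsilon$. ∎

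## Appendix D. Proof of Theorem 4

We first describe the optimizers at a single budget. The growth assumption implies that $\ell(y,\cdot)$ is nonconstant for a set of $y$ of positive $\pi$-measure.

**Lemma 2.** *Suppose that $(r,b,\theta,P)$ attains $\Omega(\rho)$, with $\rho>0$ and $r>0$. Put*

$$\psi(y,z)=\ell(y,r(s\theta y+z)+b),\qquad M=\theta^2+\mathbb EZ^2-1.$$

*Then its cost $I$ equals $\rho$, and one of the following holds.*

1. *Almost surely, $Z$ minimizes $\psi(Y,\cdot)$.*
2. *For some $\beta>0$, the density of $Z$ given $Y=y$, with respect to $\gamma$, is proportional to $e^{-\beta\psi(y,z)}$. Moreover, $M=2\beta r^2$.*

**Proof.** For $\lambda>0$, replace $(r,\theta,Z)$ by $(r/\lambda,\lambda\theta,\lambda Z)$. This dilation preserves the expected loss. It changes the penalty to $r^2/\lambda^2$ and the cost to

$$I+\tfrac12(\lambda^2-1)(\theta^2+\mathbb EZ^2)-\log\lambda.$$

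If $I<\rho$, a value of $\lambda$ slightly above one would improve the objective. So $I=\rho$.

For $\beta\in\mathbb R$, let $P^\beta$ have first marginal $\pi$ and conditional densities proportional to $e^{-\beta\psi}$. Write $\mathcal H(\cdot)=\mathrm{KL}(\cdot\,\|\,\pi\otimes\gamma)$. The function $\mathcal H(P^\beta)$ is continuous and vanishes at $\beta=0$.

If $\mathcal H(P^\beta)<\mathcal H(P)$ for all $\beta\ge0$, then all these laws are feasible. Hence

$$\mathbb E_P\psi\le\lim_{\beta\to\infty}\mathbb E_{P^\beta}\psi=\mathbb E\inf_z\psi(Y,z),$$

which gives case 1.

Otherwise $\mathcal H(P^\beta)=\mathcal H(P)$ for some $\beta\ge0$. By optimality,

$$\mathrm{KL}(P\|P^\beta)=\mathcal H(P)-\mathcal H(P^\beta)+\beta(\mathbb E_P\psi-\mathbb E_{P^\beta}\psi)\le0,$$

so $P=P^\beta$.

Now vary $\beta$ and then dilate by $\lambda$. Put $\chi=\mathbb E\operatorname{Var}(\psi(Y,Z)\mid Y)>0$. At $(1,\beta)$, the objective has gradient $(-2r^2,-\chi)$, and the cost has gradient $(M,\beta\chi)$. If these were linearly independent, some direction would decrease both. So their determinant vanishes, which gives $M=2\beta r^2$. Finally, $\beta=0$ is impossible, because it would give $M=\theta^2=2\rho>0$. ∎

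**Proof of Theorem 4.** If $\Omega(\rho_1)=\Omega(0)$, every subset is asymptotically optimal at the first budget. Ranking an optimal $m_2$-subset first then shows that $\Pi=0$.

Assume that $\Omega(\rho_1)<\Omega(0)$. Suppose, for a contradiction, that a configuration has $I_k\le\rho_k$ and $V_k\le\Omega(\rho_k)$ for $k=1,2$. Its two minimizing weight vectors are nonzero, since both values are below $\Omega(0)$. After changing signs of coordinates, write them as $r_1>0$ and $r_*(q,\sigma)$, where $r_*>0$, $\sigma\ge0$ and $q^2+\sigma^2=1$.

*Step 1: the first optimizer is a noisy copy of the second.* Put

$$Z_*=qZ_1+\sigma Z_2,\qquad Z_\perp=\sigma Z_1-qZ_2,$$

and define $\theta_*,\theta_\perp$ in the same way. Let $I_*$ be the single-budget cost of $(\theta_*,\mathrm{law}(Y,Z_*))$. Rotation invariance and the chain rule give

$$\rho_2\ge I_2=I_*+\tfrac12\theta_\perp^2+\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z_\perp\mid Y,Z_*)\,\|\,\gamma\big).$$

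The starred variables therefore attain $\Omega(\rho_2)$, and Lemma 2 gives $I_*=\rho_2$. It follows that $\theta_\perp=0$, and that $Z_\perp$ is standard normal and independent of $(Y,Z_*)$. Thus

$$Z_1=qZ_*+\sigma Z_\perp,\qquad\theta_1=q\theta_*,\qquad M_1=q^2M_*,\tag{13}$$

where $M_1$ and $M_*$ are as in Lemma 2.

The variables with subscript 1 attain $\Omega(\rho_1)$, so $I_1=\rho_1$. This excludes $\sigma=0$, which would give $I_1=\rho_2$. It also excludes $q=0$, which would give $I_1=0$.

Let $h_1(y,\cdot)$ and $h_*(y,\cdot)$ be the conditional densities of $Z_1$ and $Z_*$ with respect to $\gamma$. By (13) and the exchangeability of correlated Gaussians,

$$h_1(y,z)=\mathbb E\,h_*(y,qz+\sigma\xi),\qquad\xi\sim\mathcal N(0,1).\tag{14}$$

*Step 2: both optimizers fall under case 2 of Lemma 2.* The conditional Lebesgue density of $Z_1$ is a convolution with a Gaussian of variance $\sigma^2$. It is therefore positive and real analytic, and its product with $e^{z^2/(2\sigma^2)}$ is log-convex.

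Positivity excludes case 1 for the first optimizer. Hence, for almost every $y$,

$$-\log h_1(y,z)=\beta_1\,\ell(y,r_1(s\theta_1y+z)+b_1)+\mathrm{const}(y).$$

So $\ell(y,\cdot)$ is real analytic. The log-convexity just noted shows that

$$\Gamma=\operatorname*{ess\,sup}_y\ \sup_u\ \partial_u^2\ell(y,u)$$

is finite. Also $\Gamma>0$, because a nonnegative affine function is constant.

A nonconstant analytic convex function has at most one minimizer. Since $Z_*$ has a conditional density, case 1 is excluded for the second optimizer as well.

*Step 3: the curvatures are incompatible.* Put $\kappa=\beta_*r_*^2\Gamma=M_*\Gamma/2>0$. By Lemma 2 and (13),

$$-\partial_z^2\log h_*\le\kappa,\qquad\operatorname*{ess\,sup}_y\ \sup_z\big(-\partial_z^2\log h_1\big)=\beta_1r_1^2\Gamma=\frac{M_1\Gamma}{2}=q^2\kappa.\tag{15}$$

Write $h_*(y,z)=e^{-\kappa z^2/2}U_y(z)$, where $U_y$ is log-convex. Completing the square in (14) gives

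$$h_1(y,z)=\frac{1}{\sqrt{1+\kappa\sigma^2}}\exp\Big(-\frac{q^2\kappa z^2}{2(1+\kappa\sigma^2)}\Big)\ \mathbb E\,U_y\Big(\frac{qz}{1+\kappa\sigma^2}+\frac{\sigma\xi}{\sqrt{1+\kappa\sigma^2}}\Big).$$

The expectation is log-convex in $z$, by Hölder's inequality. Therefore

$$-\partial_z^2\log h_1\le\frac{q^2\kappa}{1+\kappa\sigma^2}<q^2\kappa,$$

which contradicts (15). Hence $v=(\Omega(\rho_1),\Omega(\rho_2))$ lies outside $\mathcal R(\rho_1,\rho_2)$. Since this region is closed and upward closed, $\Pi>0$.

*Step 4: features must be discarded.* By joint closedness in $(\rho,v)$, there is $\delta_0>0$ with $v\notin\mathcal R(\rho_1,(1+\delta_0)\rho_2)$. Take $\varepsilon$ from Part 2 of Theorem 3 for the budgets $m_1$ and $\lfloor(1+\delta_0)m_2\rfloor$. Put $\delta=\min(\delta_0,\varepsilon/2)$.

Suppose that $S_1,S_2$ are as in the theorem and $|S_1\setminus S_2|<\delta m_2$. Then the nested sets $S_1\subseteq S_1\cup S_2$ fit these two budgets. By Corollary 1, except on an event of vanishing probability, they give a ranking that achieves $v+\varepsilon\mathbf 1$. By Theorem 3, the probability of this tends to zero. ∎

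## References

Askari, A., d'Aspremont, A., & El Ghaoui, L. (2021). Approximation bounds for sparse programs. arXiv:2102.06742.

Axiotis, K., & Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research*, 22.

Bienkowski, M., Blikstad, J., Byrka, J., Costa, M., Disser, Y., & Lutz, A. (2026). Incremental submodular maximization: Better than greedy. arXiv:2606.28558.

Cover, T. M., & Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7, 657–661.

Davidson, K. R., & Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the geometry of Banach spaces*, Vol. I.

Dupuis, P., & Ellis, R. S. (1997). *A weak convergence approach to the theory of large deviations*. Wiley.

Dyer, M., Frieze, A., & Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38, 1–17.

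Equitz, W. H. R., & Cover, T. M. (1991). Successive refinement of information. *IEEE Transactions on Information Theory*, 37, 269–275.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic differential systems*. Springer.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Guyon, I., Weston, J., Barnhill, S., & Vapnik, V. (2002). Gene selection for cancer classification using support vector machines. *Machine Learning*, 46, 389–422.

Hu, H., Grubb, A., Bagnell, J. A., & Hebert, M. (2016). Efficient feature group sequencing for anytime linear prediction. arXiv:1409.5495.

Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Lin, H., Mirrokni, V., & Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.

Montanari, A., & Zhou, K. (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.

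Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24, 227–234.

Pilanci, M., Wainwright, M. J., & El Ghaoui, L. (2015). Sparse learning via Boolean relaxations. *Mathematical Programming*, 151, 63–87.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Rimoldi, B. (1994). Successive refinement of information: Characterization of the achievable rates. *IEEE Transactions on Information Theory*, 40, 253–259.

Venkataramanan, R., Sarkar, T., & Tatikonda, S. (2014). Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60. arXiv:1212.1707.

Xie, W., & Deng, X. (2020). Scalable algorithms for the sparse ridge regression. arXiv:1806.03756.

Xu, Y., Ohzeki, M., & Kabashima, Y. (2025). Storage capacity of perceptron with variable selection. arXiv:2512.01861.

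Xu, Z., Jin, R., Ye, J., Lyu, M. R., & King, I. (2009). Non-monotonic feature selection. In *ICML* (pp. 1145–1152).

Yang, H., Xu, Z., Lyu, M. R., & King, I. (2015). Budget constrained non-monotonic feature selection. *Neural Networks*, 71, 214–224.

Yi, S., & Li, Y. (2026). Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738.
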